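# Geometric divide and conquer for the Nyström method: a sharp landmark count in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Nyström method approximates an $n\times n$ Gram matrix from a subset of the data, the landmarks. Cherfaoui, Kadri and Ralaivola proposed to sample them from ridge leverage scores computed inside the blocks of a partition, but their bound on the number of landmarks contains a term of order $n$. We show that a geometric choice of the partition removes this term. Let $d$ be the effective dimension at level $\lambda$. For any Gaussian scale mixture and arbitrary points in fixed dimension, the Gram matrix is dominated by a block-diagonal matrix of effective dimension at most $(1+\varepsilon)d$, each block of which has polylogarithmic effective dimension. From it we select $(2+\varepsilon)d$ landmarks with spectral error at most $\lambda$, in time nearly linear in $n$ whatever the value of $d$. The constant 2 is optimal, and our bound on the blocks is optimal up to the constant in its exponent.

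*Keywords:* ridge leverage scores, Nyström approximation, geometric separators.

## 1 Introduction

Kernel methods access a data set of $n$ points through its Gram matrix $K$, which is too large to store or invert when $n$ is large. The Nyström method [1] replaces $K$ with a matrix $\hat K$ built on a set $E$ of landmarks. For a regularization level $\lambda>0$, the usual goal is

$$K-\lambda I\preceq\hat K\preceq K. \tag{1}$$

Sampling by ridge leverage scores [2, 3] achieves (1) with $O(d\log d)$ landmarks, where $d=\operatorname{tr}K(K+\lambda I)^{-1}$ is the effective dimension.

Since exact scores are expensive, Cherfaoui, Kadri and Ralaivola [4] introduced a divide-and-conquer (DAC) scheme that computes them separately in each block of a partition. Their main theorem gives (1), with probability $1-\gamma$, using

$$|E|\le 32\,t\log(t/\gamma),\qquad t=d+n\Big(1-\frac1{\operatorname{cond}(K+\lambda I)}\Big).$$

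As soon as the condition number reaches 2, we have $t\ge n/2$, and no compression is guaranteed.

Here we choose the partition from the geometry of the points. The block scores then sum to at most $(1+\varepsilon)d$, and a selection carried out block by block achieves (1) with $(2+\varepsilon)d$ landmarks. These two bounds hold for every kernel. For the Gaussian, Laplace, Matérn and rational quadratic kernels on $\mathbb R^p$, with any bandwidth and any points, the cost is

$$n\,\big(p\,\varepsilon^{-1}\log(2n^2/\lambda)\big)^{O(p)}\log(2/\gamma),$$

which does not depend on $d$.

Section 2 fixes the notation and reviews earlier work. Section 3 presents the algorithm and proves its guarantees. Section 4 gives two data sets on which they are sharp.

## 2 Nyström method, leverage scores and far-field rank

### 2.1 Nyström approximation

Let $N=\{x_1,\dots,x_n\}\subset\mathbb R^p$ consist of $n\ge2$ distinct points, and let $K$ be its Gram matrix for a positive kernel $k$. We write $K_{P,Q}$ for the submatrix with rows $P$ and columns $Q$, and $K_P=K_{P,P}$. The Nyström approximation is $\hat K=K_{N,E}K_E^+K_{N,E}^T$.

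For any positive semidefinite (PSD) matrix $G$, let $R_E(G)=G-\hat G$ be its Nyström residual. It satisfies

$$u^TR_E(G)u=\min_{\operatorname{supp}y\subseteq E}(u-y)^TG(u-y). \tag{2}$$

Thus $R_E(G)$ is PSD and monotone in $G$. If $G=\Phi^T\Phi$ and $\Pi$ projects onto the orthogonal complement of the columns of $\Phi$ indexed by $E$, then $R_E(G)=\Phi^T\Pi\Phi$, so $\|R_E(G)\|=\|\Pi\Phi\Phi^T\Pi\|$.

Costs count kernel evaluations and operations in exact real arithmetic.

### 2.2 Ridge leverage scores and their approximation

For $G\succeq0$, put

$$l_i(G)=1-\lambda[(G+\lambda I)^{-1}]_{ii},\qquad D(G)=\sum_il_i(G)=\operatorname{tr}G(G+\lambda I)^{-1}.$$

The ridge leverage scores are $l_i=l_i(K)$, and $d=D(K)$. We assume $\lambda\le\operatorname{tr}K$, since otherwise $E=\emptyset$ satisfies (1). Hence $d\ge1/2$. Given a partition of $N$, the DAC score of a point $x_i$ in a block $B$ is $\hat l_i=l_i(K_B)$. Corollary 1 of [4] states that $\hat l_i\ge l_i$.

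We use the following standard facts about PSD matrices without further comment.

- If $G\preceq H$, then $l_i(G)\le l_i(H)$ for all $i$.
- Passing to a principal submatrix does not increase $D$.
- $D$ is concave, and so $D(cG)\le cD(G)$ for $c\ge1$.
- $D(G+H)\le D(G)+\min\{\operatorname{rank}H,\ \operatorname{tr}H/\lambda\}$.

Several fast methods are known. The recursive algorithm of [3] finds $O(d\log(d/\gamma))$ landmarks in time $\tilde O(nd^2)$. For bounded kernels, [5] lowers the time to $\tilde O(\min\{n,n/\lambda\}d^2)$. Randomly pivoted Cholesky was recently shown to achieve (1) after $30d\log(16d/\gamma)$ steps, each of which reads a column of $K$ [6]. Deterministic sparsification [7, 8] can remove the logarithm from the landmark count, at a further polynomial cost. For $\lambda=O(1)$, none of these methods is nearly linear when $d$ is a power of $n$, as is typical for Matérn kernels and narrow Gaussians.

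Nearly linear algorithms are known under regularity assumptions on the data. The score estimates of [9] require the points to follow a Lipschitz density, and the factorization of [10] requires homogeneously spread points. The sum of the effective dimensions of the blocks also appears in partitioned kernel regression [11, 12]. In [12] it is bounded through the smallest angle between the feature spaces of the blocks. Our analysis makes no assumption on densities, spacings or angles.

### 2.3 Far-field rank

Two sets $P,Q\subseteq N$ are *$\delta$-separated* if, for some $z\in\mathbb R^p$ and $a>0$, we have $\|x-z\|_\infty\le a$ on $P$ and $\|x-z\|_\infty\ge(1+\delta)a$ on $Q$.

An integer $\rho=\rho(\delta,\eta)\ge1$ is a *far-field rank* if every such pair admits matrices $U,V$ with $\rho$ columns such that all entries of $K_{P,Q}-UV^T$ are at most $\eta$ in absolute value. We also require that, given $z$ and $a$, each row of $U$ and $V$ be computable at cost $\operatorname{poly}(\rho,p)$.

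The value $\rho=n$ is valid for every kernel. In particular, an abstract input space is covered by placing its points arbitrarily on a line. Much smaller values are valid for the *Gaussian scale mixtures*

$$k(x,y)=\int_{[0,\infty)}e^{-\sigma\|x-y\|_2^2}\,d\mu(\sigma),\qquad\mu\text{ a probability measure}, \tag{3}$$

which include all the kernels named in the introduction. This is the principle behind interpolation-based fast multipole methods [13, 14]. We give a proof because we need a bound uniform in $\mu$.

**Lemma 1.** *For $\delta,\eta\in(0,1)$, every kernel (3) has far-field rank $(gq)^p$, where $g=\lceil12\sqrt p/\delta\rceil$ and $q=\lceil\log_2(3^p/\eta)\rceil$.*

*Proof.* Tile the cube $\|x-z\|_\infty\le a$ with $g^p$ cubes of half-side $b=a/g$. Fix a tile with center $c$, and fix $y\in Q$. Then $\|c-y\|_2\ge\delta a\ge12b\sqrt p$. If $\xi\in\mathbb C^p$ satisfies $|\xi_j-c_j|<6b$ for all $j$, then

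$$\operatorname{Re}\sum_j(\xi_j-y_j)^2=\|\operatorname{Re}\xi-y\|_2^2-\|\operatorname{Im}\xi\|_2^2\ge0.$$

So $k(\cdot,y)$ extends holomorphically to this polydisc, with modulus at most 1.

Interpolate $k(\cdot,y)$ on a tensor grid in the tile with $q$ nodes per coordinate, and let $\omega_j$ be the monic nodal polynomials. The interpolant of $1/(\xi_j-x_j)$ in the variable $x_j$ is $(1-\omega_j(x_j)/\omega_j(\xi_j))/(\xi_j-x_j)$. For $x$ in the tile and $|\xi_j-c_j|=5b$, we have $|\omega_j(x_j)/\omega_j(\xi_j)|\le2^{-q}$. Cauchy's formula on these circles bounds the interpolation error by

$$(5/4)^p\big((1+2^{-q})^p-1\big)\le3^p2^{-q}\le\eta.$$

Let the row of $U$ for $x$ hold the Lagrange basis of its tile evaluated at $x$, with zeros for the other tiles. Let the row of $V$ for $y$ hold the values of $k(\cdot,y)$ at all the nodes. □

## 3 Geometric divide-and-conquer algorithm

We cut the data recursively along the boundary of a cube. A thin shell, the *moat*, becomes a third piece, so that the inside and the outside interact only through a matrix of nearly low rank. A random moat carries little effective dimension on average. Cutting stops when a piece has small effective dimension. The cut is a ring separator in the spirit of [15], and the choice among disjoint shells is the shifting technique of [16].

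Fix $\varepsilon\in(0,1)$ and set

$$\beta=\frac\varepsilon{100},\qquad h=\lceil8p\ln n\rceil,\qquad\alpha=\frac\beta h,\qquad J=\lceil\alpha^{-2}\rceil,\qquad W=(2/\alpha)^h,$$

$$\eta=\frac{\beta\lambda}{4hWn^2},\qquad\rho=\rho\Big(\frac1{4J},\eta\Big),\qquad\tau=\frac{4\rho}{\alpha^2}.$$

For a kernel (3), write $\Lambda=\ln(2n^2/\lambda)$. Then $h=O(p\Lambda)$ and $\ln(1/\eta)=O(h\ln(h/\beta)+\Lambda)$, so Lemma 1 gives

$$\rho\le\tau\le(p\Lambda/\varepsilon)^{O(p)}. \tag{4}$$

Let $P,Q$ be $1/(4J)$-separated, and put $Y_\pm=\begin{bmatrix}U\\ \pm V\end{bmatrix}$. The diagonal blocks of $Y_\pm Y_\pm^T$ are PSD, so

$$\pm\big(K_{P\cup Q}-K_P\oplus K_Q\big)\preceq Y_\pm Y_\pm^T+n\eta I. \tag{5}$$

Since $Wn^2\eta\le\lambda$, the lower sign gives

$$D(wK_P)+D(wK_Q)\le D(wK_{P\cup Q})+2\rho\qquad(0<w\le W). \tag{6}$$

A set $S\subseteq N$ of size $m\ge2$ is *cut* as follows.

1. Let $c$ be a coordinatewise median of $S$. Let $a_0$ be the $\lceil3m/4\rceil$-th smallest of the distances $\|x-c\|_\infty$, $x\in S$. It is positive because the points are distinct.
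2. At least $m/4$ points are at distance $a_0$ or more from $c$. So we can choose a signed coordinate vector $e$ such that $\langle x-c,e\rangle\ge a_0$ for at least $m/(8p)$ points. Put $z=c-a_0e$ and $a_i=a_0(1+i/(2J))$.
3. Draw $j$ uniformly from $\{1,\dots,J\}$. The moat is $M_j=\{x\in S:a_{2j-2}<\|x-z\|_\infty<a_{2j-1}\}$. The inside $P_j$ and the outside $Q_j$ consist of the points of $S$ with $\|x-z\|_\infty\le a_{2j-2}$ and $\|x-z\|_\infty\ge a_{2j-1}$, respectively.

A cut costs $O(pm)$. Since $a_{i+1}/a_i\ge1+1/(4J)$ for $i<2J$, inequality (5) applies to $P_j,Q_j$. We denote by $Y_S$ the corresponding matrix $Y_+$, extended by zero rows to all of $N$.

Algorithm 1 uses a deterministic routine $\mathrm{Local}(G,\theta)$, constructed in Lemma 3. The routine either reports that $D(G)>\theta$ or returns accurate scores $u_i$ for $G$. In the second case it also returns landmarks if $G\succ0$.

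> **Data:** $N$, $k$, $\lambda$, $\varepsilon$.
>
> **Result:** a partition of $N$, scores $u_1,\dots,u_n$ with their sum $t$, and landmarks $E$.
>
> 1. Start a tree with root $N$ and weight $w_N=1$.
> 2. At each new node $S$, run $\mathrm{Local}(w_SK_S,\tau)$. If it returns scores of sum at most $2\tau$, make $S$ a leaf. Otherwise cut $S$ and make the nonempty pieces its children. The inside and the outside get weight $(1+\alpha)w_S$, and the moat gets weight $(1+1/\alpha)w_S$.
> 3. For each leaf $B$, define implicitly
> $$A_B=w_BK_B+2nW\sum_{S\text{ a strict ancestor of }B}(Y_SY_S^T)_B+\frac{\beta\lambda}{2n}I.$$
> Run $\mathrm{Local}(A_B,\infty)$ to obtain scores $(u_i)_{x_i\in B}$ and landmarks $E_B\subseteq B$.
> 4. Return the leaves, the scores of step 3, $t=\sum_iu_i$ and $E=\bigcup_BE_B$.
>
> **Algorithm 1:** Geometric DAC for landmark selection.

We begin with the work inside a block. The first lemma is a barrier argument of the kind used for restricted invertibility [17], applied to principal submatrices of the inverse. Closely related bounds are obtained with interlacing polynomials in [18, 19].

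**Lemma 2.** *Given $G\succ0$, one can find in deterministic polynomial time a set $E$ with $|E|<2D(G)$ and $R_E(G)\preceq\lambda I$.*

*Proof.* Let $m$ be the size of $G$ and let $\nu=\lceil2D(G)\rceil-1$. If $m\le\nu$, take all indices. Otherwise put $H=G^{-1}$, $\varphi=\lambda D(G)$ and $b_j=-1/\lambda+j/\varphi$. We construct index sets $S_j$ of size $m-j$, for $j=0,\dots,\nu$, such that

$$H_{S_j}\succ b_jI,\qquad\operatorname{tr}(H_{S_j}-b_jI)^{-1}\le\varphi.$$

For $j=0$ the trace equals $\varphi$.

Let $j<\nu$. As $|S_j|\ge2$, every eigenvalue of $(H_{S_j}-b_jI)^{-1}$ is strictly less than $\varphi$. Hence $Z=(H_{S_j}-b_{j+1}I)^{-1}\succ0$. If $z_i$ are its eigenvalues, the hypothesis reads $\sum_iz_i/(1+z_i/\varphi)\le\varphi$. By Cauchy–Schwarz,

$$(\operatorname{tr}Z)^2\le\varphi\sum_iz_i(1+z_i/\varphi)=\varphi\operatorname{tr}Z+\operatorname{tr}Z^2.$$

Choose $i$ with $(Z^2)_{ii}/Z_{ii}\ge\operatorname{tr}Z^2/\operatorname{tr}Z$, and let $S_{j+1}=S_j\setminus\{i\}$. Block inversion gives

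$$\operatorname{tr}(H_{S_{j+1}}-b_{j+1}I)^{-1}=\operatorname{tr}Z-(Z^2)_{ii}/Z_{ii}\le\varphi.$$

At the end, $H_{S_\nu}\succeq(b_\nu+1/\varphi)I\succeq\lambda^{-1}I$. Let $E$ be the complement of $S_\nu$. Then $R_E(G)$ is $(H_{S_\nu})^{-1}$ padded with zeros. □

A block of small effective dimension may still contain many points. We thin it by the usual merge-and-reduce scheme, using the following result of Cohen, Nelson and Woodruff [8, Section 4], which extends [7].

*There is an absolute constant $c_0\ge1$ with the following property. Let $\kappa\in(0,1/2)$ and $b\ge1$, and let vectors $z_i$ satisfy $\|\sum z_iz_i^T\|\le2$ and $\sum\|z_i\|^2\le b$. A deterministic polynomial-time algorithm finds weights $\omega_i\ge0$, at most $c_0b/\kappa^2$ of them nonzero, such that $\|\sum(\omega_i-1)z_iz_i^T\|\le\kappa$.*

**Lemma 3.** *Let $G\succeq0$ have size $m\le n$, and let $1\le\theta\le\infty$. There is a deterministic routine $\mathrm{Local}(G,\theta)$ that either correctly reports $D(G)>\theta$ or returns numbers $u_i$ with*

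$$l_i(G)\le u_i\le e^{2\beta}l_i(G).$$

*In the second case, if $G\succ0$, it also returns $E$ with $R_E(G)\preceq\lambda I$ and $|E|\le2e^{4\beta}D(G)$. It uses $m\cdot\operatorname{poly}(\min\{\theta,D(G)\},\log n,1/\beta)$ operations and entries of $G$.*

*Proof.* Write $G_{ij}=\phi_i^T\phi_j$. For weights $v\ge0$, let $C_v=\sum_iv_i\phi_i\phi_i^T$, and let $G_v=(\sqrt{v_iv_j}\,G_{ij})$ be indexed by the support of $v$. Then $D(C_v)=D(G_v)$. Start from $v=\mathbf1$. For a guess $\theta'\ge1$, set

$$\kappa=\frac\beta{5\lceil\log_2n\rceil},\qquad s=\lceil12c_0\theta'/\kappa^2\rceil.$$

*One reduction.* Suppose that the support has size $m'>s$. Divide it into $r=\lceil m'/s\rceil\le2m'/s$ groups of size at most $s$, and write $C=C_v=\sum_jC_j$ accordingly. Put $F_j=C_j+(\lambda/r)I$. For $i$ in group $j$, put $y_i=\sqrt{v_i}F_j^{-1/2}\phi_i$. Within that group, $\sum y_iy_i^T\preceq I$ and $d_j:=\sum\|y_i\|^2=D(rC_j)$. By concavity, $\sum_jd_j\le rD(C)$.

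Discard the groups with $d_j=0$. In each other group, apply the quoted result to $z_i=(y_i,\|y_i\|/\sqrt{d_j})$ with $b=d_j+1$. Only the Gram matrix of the $y_i$ is needed. It equals $H(H+(\lambda/r)I)^{-1}$, where $H$ is the group's block of $G_v$, so a group costs $\operatorname{poly}(s)$. The matrix $X_j=\sum(\omega_i-1)y_iy_i^T$ satisfies

$$\|X_j\|\le\kappa,\qquad|\operatorname{tr}X_j|\le\kappa d_j,$$

the second bound coming from the last coordinate of the $z_i$.

Replace $v_i$ by $\omega_iv_i$, and let $C'$ be the new value of $C_v$. Since $C'-C=\sum_jF_j^{1/2}X_jF_j^{1/2}$,

$$\pm(C'-C)\preceq\kappa(C+\lambda I).$$

Let $\Omega=(C+\lambda I)^{-1}$. The matrix $F_j^{1/2}\Omega F_j^{1/2}-I/r$ has the same eigenvalues as $\Omega^{1/2}(C_j-C/r)\Omega^{1/2}$. Its nuclear norm is therefore at most $\operatorname{tr}(C_j\Omega)+D(C)/r$. It follows that

$$\operatorname{tr}((C'-C)\Omega)\le\kappa\sum_j\Big(\operatorname{tr}(C_j\Omega)+\frac{D(C)+d_j}r\Big)\le3\kappa D(C).$$

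Hence $D(C')\le\operatorname{tr}(C'\Omega)/(1-\kappa)\le e^{5\kappa}D(C)$.

*Iteration.* Repeat until the support has size at most $s$, and abandon the guess if some reduction fails to halve the support. There are at most $\log_2n$ reductions, so at all times

$$e^{-\beta}(C_{\mathbf1}+\lambda I)\preceq C_v+\lambda I\preceq e^\beta(C_{\mathbf1}+\lambda I),\qquad D(C_v)\le e^\beta D(G). \tag{7}$$

If $D(G)\le\theta'$, a reduction leaves at most $c_0r(2\theta'+1)/\kappa^2\le m'/2$ points, so the guess succeeds. Try $\theta'=1,2,4,\dots$ until one succeeds, and report $D(G)>\theta$ if a guess $\theta'\ge\theta$ fails. Each guess costs $m\operatorname{poly}(s)$.

*Output.* Let $g_i=(\sqrt{v_j}\,G_{ji})_{j\in\operatorname{supp}v}$, and return

$$u_i=e^\beta\phi_i^T(C_v+\lambda I)^{-1}\phi_i=\frac{e^\beta}\lambda\Big(G_{ii}-g_i^T(G_v+\lambda I)^{-1}g_i\Big).$$

Since $l_i(G)=\phi_i^T(C_{\mathbf1}+\lambda I)^{-1}\phi_i$, the bounds on $u_i$ follow from (7).

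If $G\succ0$, apply Lemma 2 to $G_v/(1-2\beta)$. It gives $E$ with $|E|\le2e^{4\beta}D(G)$ and $\|\Pi C_v\Pi\|\le(1-2\beta)\lambda$, where $\Pi$ projects onto the orthogonal complement of $\{\phi_i:i\in E\}$. By (7),

$$\Pi C_{\mathbf1}\Pi+\lambda\Pi\preceq2(1-\beta)e^\beta\lambda\Pi\preceq2\lambda\Pi.$$

Thus $\|R_E(G)\|=\|\Pi C_{\mathbf1}\Pi\|\le\lambda$. □

We next show that a cut is balanced and nearly preserves the total effective dimension, although the moat receives a large weight.

**Lemma 4.** *Each piece of a cut of $S$ has at most $(1-1/(8p))|S|$ points. If $w_S\le W$, then*

$$\mathbb E\sum_{S'\text{ child of }S}D(w_{S'}K_{S'})\le(1+3\alpha)D(w_SK_S)+\frac{4\rho}\alpha.$$

*Proof.* Let $m=|S|$. At least $m/(8p)$ points satisfy $\langle x-c,e\rangle\ge a_0$. They have $\|x-z\|_\infty\ge2a_0$, so they lie in $Q_j$. At least $3m/4$ points satisfy $\|x-c\|_\infty\le a_0$, and at least $m/2$ satisfy $\langle x-c,e\rangle\le0$. Hence at least $m/4$ satisfy both. These have $\|x-z\|_\infty\le a_0$, so they lie in $P_j$. This proves the size bound.

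Write $w=w_S$ and $f=D(wK_S)$. The sets $M_j$ and $\bigcup_{i>j}M_i$ are $1/(4J)$-separated, by the radii $a_{2j-1}$ and $a_{2j}$. Applying (6) successively for $j=1,\dots,J-1$ gives

$$\sum_{j=1}^JD(wK_{M_j})\le f+2J\rho.$$

Also by (6), $D(wK_{P_j})+D(wK_{Q_j})\le f+2\rho$ for every $j$. The expectation is therefore at most

$$(1+\alpha)(f+2\rho)+(1+1/\alpha)(f/J+2\rho)\le(1+3\alpha)f+4\rho/\alpha.\qquad\square$$

A node at depth $i$ has at most $ne^{-i/(8p)}$ points. If only nodes with at least two points are cut, every cut node has depth less than $h$, and every weight lies in $[1,W]$. Let $\Sigma_i$ be the sum of $D(w_SK_S)$ over the nodes at depth $i$ and the leaves at smaller depth. Then

$$\Sigma_0=d,\qquad\Sigma_h=\sum_{B\text{ leaf}}D(w_BK_B).$$

Lemma 4 already sharpens the analysis of the unmodified scores of [4] for a prescribed block size.

**Corollary 5.** *Let $s\ge1$, and cut nodes until each leaf has at most $s$ points. This partition costs $O(p^2n\log n)$ and depends on neither $k$ nor $\lambda$. Its DAC scores satisfy*

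$$\mathbb E\sum_i\hat l_i\le(1+\varepsilon)d+\tau n/s.$$

*Proof.* At most $n/s$ nodes are cut at each depth, so $\mathbb E\Sigma_{i+1}\le(1+3\alpha)\mathbb E\Sigma_i+4\rho n/(\alpha s)$. Hence $\mathbb E\Sigma_h\le e^{3\beta}(d+\beta\tau n/s)$. Finally, $\sum_i\hat l_i\le\Sigma_h$ because all weights are at least 1. □

For a kernel (3), fixed $p$ and $\varepsilon$, and the choice $s=\sqrt n$ of [4], the additive term falls from order $n$ to $\sqrt n\,\Lambda^{O(1)}$. A term of this kind is unavoidable with blocks of bounded size, since $D(K_B)\ge|B|/(|B|+\lambda)$ gives $\sum_i\hat l_i\ge n/(s+\lambda)$. The stopping rule of Algorithm 1 removes it.

Accurate block scores are not enough to select landmarks block by block, because the residuals of different blocks could add up. The next result, which is the core of the paper, rules this out.

**Proposition 6.** *The block-diagonal matrix $A=\bigoplus_BA_B$ of Algorithm 1 always satisfies $K\preceq A$ and $D(A_B)\le3\tau$ for every leaf $B$. Moreover,*

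$$\mathbb E\,D(A)\le(1+6\beta)d.$$

*Proof.* By Lemma 3, a leaf has $D(w_BK_B)\le2\tau$ and a cut node has $D(w_SK_S)>\tau$. In particular, a cut node has at least two points.

Let $S$ be cut into $P,Q,M$. The inequality $\|u+v\|^2\le(1+\alpha)\|u\|^2+(1+1/\alpha)\|v\|^2$ in feature space gives

$$K_S\preceq(1+\alpha)K_{P\cup Q}\oplus(1+1/\alpha)K_M.$$

Combining this with the upper sign of (5), and padding all matrices with zeros, we get

$$w_SK_S\preceq\bigoplus_{S'\text{ child of }S}w_{S'}K_{S'}+2W\big(Y_SY_S^T+n\eta I_S\big).$$

Apply this from the root downward. Each point lies in at most $h$ cut nodes, and $2hWn\eta=\beta\lambda/(2n)$. Therefore

$$K\preceq\bigoplus_Bw_BK_B+2W\sum_{S\text{ cut}}Y_SY_S^T+\frac{\beta\lambda}{2n}I.$$

A PSD matrix of size $n$ is dominated by $n$ times its block-diagonal part. The block $(Y_SY_S^T)_B$ vanishes unless $S$ is an ancestor of $B$. Hence $K\preceq A$. The middle term of $A_B$ has rank at most $h\rho$, so $D(A_B)\le2\tau+h\rho+1\le3\tau$.

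At a cut node, $4\rho/\alpha=\alpha\tau<\alpha D(w_SK_S)$. Conditioning on the tree down to depth $i$ and using Lemma 4, we obtain $\mathbb E\Sigma_{i+1}\le(1+4\alpha)\mathbb E\Sigma_i$. Thus $\mathbb E\Sigma_i\le e^{4\beta}d$ for all $i\le h$.

At most $\Sigma_i/\tau$ nodes are cut at depth $i$. So at most $3\sum_{i<h}\Sigma_i/\tau$ leaves have a nonzero middle term. It follows that

$$\mathbb E\,D(A)\le e^{4\beta}d+\frac{3h^2\rho}\tau e^{4\beta}d+\frac\beta2\le\big(e^{4\beta}(1+\beta^2)+\beta\big)d\le(1+6\beta)d,$$

where we used $h^2\rho/\tau=\beta^2/4$, $d\ge1/2$ and $\beta\le1/100$. □

We can now state the main result.

**Theorem 7.** *Let $k$ be any positive kernel, let $0<\lambda\le\operatorname{tr}K$, and let $\varepsilon,\gamma\in(0,1)$. Run Algorithm 1 independently $\lceil\log_2(1/\gamma)\rceil$ times, and keep the run with the smallest $t$. Let $\hat l_i$ be the DAC scores of its partition and $\hat K$ the Nyström approximation on its landmarks. Then, with certainty,*

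$$K-\lambda I\preceq\hat K\preceq K\qquad\text{and}\qquad l_i\le\hat l_i\le u_i\quad\text{for all }i.$$

*With probability at least $1-\gamma$,*

$$\sum_i\hat l_i\le t\le(1+\varepsilon)d\qquad\text{and}\qquad|E|\le(2+\varepsilon)d.$$

*The cost is $n\cdot\operatorname{poly}(\min\{\rho,d\},p,\log n,1/\varepsilon)\log(2/\gamma)$. For every Gaussian scale mixture and every set of $n$ points in $\mathbb R^p$, it is at most*

$$n\,(p\Lambda/\varepsilon)^{O(p)}\log(2/\gamma),\qquad\Lambda=\ln(2n^2/\lambda).$$

*Proof.* By (2), Proposition 6 and Lemma 3,

$$0\preceq R_E(K)\preceq R_E(A)=\bigoplus_BR_{E_B}(A_B)\preceq\lambda I.$$

Since $K_B\preceq A_B$, we also have $l_i\le\hat l_i\le l_i(A_B)\le u_i$.

In every run, $D(A)\le t\le e^{2\beta}D(A)$ and $|E|\le2e^{4\beta}t$. The variable $D(A)-d$ is nonnegative, with mean at most $6\beta d$. By Markov's inequality, a run has $D(A)\le(1+12\beta)d$ with probability at least $1/2$. So, with probability at least $1-\gamma$, the selected run has

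$$t\le e^{14\beta}d\le(1+\varepsilon)d,\qquad|E|\le2e^{18\beta}d\le(2+\varepsilon)d.$$

For the cost, suppose first that the root is cut, so that $d>\tau\ge\rho$. The nodes at each of the $h+1$ depths are disjoint, an entry of $A_B$ costs $h\operatorname{poly}(\rho,p)$, and $D(A_B)\le3\tau$. By Lemma 3, a run costs $n\operatorname{poly}(\rho,p,\log n,1/\varepsilon)$.

If the root is a leaf, then $D(A)\le d+1$, and a run costs $n\operatorname{poly}(d,\log n,1/\varepsilon)$. In this case $d\le2\tau$, so $d\le8\alpha^{-2}\min\{\rho,d\}$. The last claim follows from (4). □

The matrix $K_{N,E}$ has $n|E|$ entries, and the algorithm does not form it. When a spectral approximation of $K+\lambda I$ suffices, it need not be formed at all. The matrix $\Psi=A_{N,E}A_E^{-1}$ has at most $7\tau$ nonzero entries per row, and it can be computed block by block within the cost above. Given $u$, let $y$ be $\Psi^Tu$ padded with zeros. Then

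$$(u-y)^TK(u-y)\le(u-y)^TA(u-y)=u^TR_E(A)u\le\lambda\|u\|^2.$$

The triangle inequality in feature space now gives

$$\tfrac13(K+\lambda I)\preceq\Psi K_E\Psi^T+\lambda I\preceq3(K+\lambda I).$$

## 4 Worst-case examples

We examine the sharpness of these guarantees on two data sets, both with a Gaussian kernel.

The first shows that the constant 2 in Theorem 7 cannot be lowered by any method. Fix $\lambda<1$, and place $n$ points on a line, far enough apart that $K\succ\lambda I$. Then (1) forces $\hat K\succ0$, so $|E|=n$. Since $\operatorname{tr}K=n$, concavity gives $d\le n/(1+\lambda)$. Thus $|E|\ge(1+\lambda)d$, and $\lambda$ may be arbitrarily close to 1.

The second shows that the effective dimension $(p\Lambda/\varepsilon)^{O(p)}$ of our blocks is necessary, even if the DAC scores are only required to be accurate within a polynomial factor.

**Proposition 8.** *Let $g\ge\max\{p,4\}$ be an integer, let $m=g^{10}$, and let $N=\{0,\dots,m-1\}^p$. There are a Gaussian kernel and a level $\lambda\le1$, with $\Lambda\le g^{O(1)}$ and $d\le n^{1/5}$, such that every partition of $N$ satisfies*

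$$\sum_i\hat l_i\ge\tfrac12\sqrt n\qquad\text{or}\qquad\max_BD(K_B)\ge\tfrac14g^{p/4}.$$

*Proof.* Put $q=gp$ and

$$\Gamma=n(g+1)^pm^{2q},\qquad\sigma=\frac1{3\,q!\,\Gamma\,n(pm^2)^{q+1}},\qquad\lambda=n(\sigma pm^2)^{q+1}=\frac{\sigma^q}{3\,q!\,\Gamma}.$$

Then $\lambda\le1$ and $\Lambda=O(q^2\log g)$. In multi-index notation, take

$$k(x,y)=e^{-\sigma\|x-y\|_2^2/2}=e^{-\sigma\|x\|_2^2/2}e^{-\sigma\|y\|_2^2/2}\sum_a\frac{\sigma^{|a|}}{a!}x^ay^a.$$

The terms with $|a|\le q$ form a PSD matrix of rank at most $\binom{q+p}p\le(e(g+1))^p$. The others form a PSD matrix with diagonal entries at most $(\sigma pm^2)^{q+1}$, and hence with trace at most $\lambda$. So $d\le(e(g+1))^p+1\le g^{2p}=n^{1/5}$.

Every nonempty block has $D(K_B)\ge1/2$. If all blocks have at most $\sqrt n$ points, the first alternative follows. Suppose then that $|B|>\sqrt n$.

Fix a monomial order, and consider the standard monomials of $B$: those that are not the leading monomial of any polynomial vanishing on $B$. They form a basis of the functions on $B$, they are closed under division, and their exponents are less than $m$. At most $2^pg^pm^{p/4}\le\sqrt n$ exponent vectors in $\{0,\dots,m-1\}^p$ have fewer than $p/4$ coordinates of size $g$ or more. So some standard monomial has at least $p/4$ such coordinates. Its divisors show that the matrix

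$$V=(x^a)_{x\in B,\ a\in\{0,\dots,g\}^p}$$

has rank $r\ge g^{p/4}$.

Since $V^TV$ is a PSD integer matrix, the product of its $r$ nonzero eigenvalues is a positive integer. Each of them is at most $\operatorname{tr}V^TV\le\Gamma$. Hence at least $r/2$ of them are at least $1/\Gamma$.

Finally, $K_B\succeq(\sigma^q/q!)\,\Delta VV^T\Delta$, where $\Delta=\operatorname{diag}(e^{-\sigma\|x\|_2^2/2})$ satisfies $\Delta^2\succeq I/3$. So at least $r/2$ eigenvalues of $K_B$ are at least $\lambda$, and $D(K_B)\ge r/4$. □

In this example $g^{p/4}=(p\Lambda)^{\Omega(p)}$, which matches (4) for fixed $\varepsilon$. The two results also locate the dimension at which DAC stops working when $\Lambda$ is polylogarithmic in $n$. If $p=o(\log n/\log\log n)$, blocks of effective dimension $n^{o(1)}$ always suffice, and Theorem 7 runs in time $n^{1+o(1)}$. Taking $g=p$ in Proposition 8 gives $p=\Theta(\log n/\log\log n)$, and blocks of effective dimension $n^{1/40}/4$ become necessary.

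## 5 Conclusion

With a geometric partition, divide-and-conquer leverage scores lose only a factor $1+\varepsilon$ in total. The underlying block-diagonal majorant reduces landmark selection to independent problems of small effective dimension. For Gaussian scale mixtures in fixed dimension, this gives the sharp count $(2+\varepsilon)d$ in nearly linear time.

These results are asymptotic and assume exact arithmetic, and we have run no experiments. The factor $(p\Lambda/\varepsilon)^{O(p)}$ is large, so we claim no speedup for high-dimensional data. Proposition 8 shows that such a factor is inherent in block scores, although it does not constrain other algorithms. A numerically stable version with a small exponent, and a deterministic choice of the moats, are natural next steps.
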